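\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{{\rm Tr}\,}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\eps}{\epsilon}
\newcommand{\bn}{{\bf n}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cN}{{\cal N}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large \bf Universal spectral correlators on average}

\vspace{18pt}
{\bf Abstract}
\end{center}

When the spectral density of a Hermitian matrix model has several cuts,
the correlators oscillate with $N$ and have no $1/N^2$ expansion. For
regular polynomial potentials we show that averaging over the depths of
the wells, or over $N$ if the filling fractions are Diophantine, restores
a universal $1/N^2$ expansion. It agrees with the loop equation solution
of Ambj\o rn and Akemann at genus zero. It always differs from it at genus
one, by a term which we compute for any number of cuts. For two cuts we
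obtain all orders from a closed equation for one function, in which a
Schwarzian derivative replaces the two-point resolvent. The same equation
locates, to all orders, the zeros of the partition function in the regular
two-cut region.

\section{The theorems}

Smoothed correlations between the eigenvalues of a large random matrix are
expected to depend on the potential through only a few parameters. We study
this for Hermitian matrices $\phi$ with weight $e^{-N\tr V(\phi)}$, where
$V$ is a real polynomial whose spectral density $\rho$ has $s=g+1\ge2$ cuts
$[x_{2j},x_{2j-1}]$, $x_1>\dots>x_{2s}$. The planar resolvent is
\[
G_0(z)=\tfrac12\Big(V'(z)-M(z)\sqrt{\sigma(z)}\Big),\qquad
\sigma(z)=\prod_{i=1}^{2s}(z-x_i).
\]
Throughout, $V$ is {\it regular}: $M$ has no zero on the cuts, and the
effective potential is strictly larger off the cuts than on them. At an
exponentially small cost we then confine the eigenvalues to
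$U=U_1\cup\dots\cup U_s$, where $U_j$ is a slightly enlarged copy of the
$j$th cut. We also allow the depths of the wells to vary. Put
$V_\mu=V-\mu_j$ on $U_j$, with $\mu_s=0$ and $\mu=(\mu_1,\dots,\mu_g)$ in a
small neighbourhood of $0$, and
\begin{equation}\label{Z}
Z=\frac1{N!}\int_{U^N}\prod_{i<j}(\lambda_i-\lambda_j)^2
\prod_i e^{-NV_\mu(\lambda_i)}d\lambda_i ,\qquad N^2F=\log (Z/c_N),
\end{equation}
where $c_N$ is a constant multiple of $(2\pi)^NN^{-s/12}$. The endpoints,
the polynomial $M$ and the filling fractions $\eps=(\eps_1,\dots,\eps_g)$
now depend on $\mu$. For points off $U$ the resolvents are
\[
G(z_1,\dots,z_n)=N^{n-2}\Big\langle\prod_{a=1}^n
\tr\frac1{z_a-\phi}\Big\rangle_{conn}
=\frac{d}{dV(z_1)}\cdots\frac{d}{dV(z_n)}F ,
\]
where $d/dV(z)$ is the derivative along
$V(\lambda)\to V(\lambda)-t/(z-\lambda)$.

The {\it moments} are $M_i^{(l)}=M^{(l-1)}(x_i)/(l-1)!$, and
$M_i=M_i^{(1)}$. A quantity is {\it universal} if it depends on the
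potential only through the endpoints and finitely many moments. It has
{\it degree} $d$ if it is homogeneous of degree $d$ in the moments.
Extending the one-cut work \cite{ackm}, Ambj\o rn and Akemann \cite{aa,ak}
solved the loop equation
\begin{equation}\label{loop}
\oint\frac{d\omega}{2\pi i}\frac{V'(\omega)G(\omega)}{z-\omega}
=G(z)^2+\frac1{N^2}G(z,z)
\end{equation}
by a formal series $\sum_hN^{-2h}F_h$ with $F_h$ universal for $h\ge1$.
This requirement determines the $F_h$ up to constants
\cite[Sect.~5.1]{ak}. We write $G_h$ for their resolvents.

Bonnet, David and Eynard \cite{bde} found that this series does not
describe the integral (\ref{Z}). The number of eigenvalues in a cut is an
integer, and this produces theta functions of $N\eps$. Already $G(z_1,z_2)$
oscillates at leading order. The complete oscillatory expansion was derived
in \cite{ey} and proved by Borot and Guionnet \cite{bg}. Its terms up to
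order one in $\log Z$ are made explicit in \cite{cgm,cfww}.

We ask what is left when the oscillations are averaged out. Is there a
genus expansion after all, and is it that of \cite{aa}? We write
$X_N\simeq\sum_rN^{-r}X_r$ if, for every $K$, the remainder
$Y_N=X_N-\sum_{r<K}N^{-r}X_r$ satisfies both of the following.
\begin{itemize}
\item[(a)] $\int\eta(\mu)Y_N\,d\mu=O(N^{-K})$ for every smooth $\eta$
supported in our neighbourhood of $\mu=0$.
\item[(b)] $L^{-1}\sum_N\eta(N/L)Y_N=O(L^{-K})$ for every
$\eta\in C_c^\infty(0,\infty)$, at each $\mu$ for which $\eps$ is
Diophantine.
\end{itemize}
Diophantine means that ${\rm dist}(k\cdot\eps,\mathbb Z)\ge c|k|^{-\gamma}$
for some $c,\gamma>0$ and all nonzero $k\in\mathbb Z^g$. This holds for
almost every $\mu$.

\begin{itemize}
\item[~]{\bf Theorem 1:} Let $V$ be regular with $s\ge2$ cuts. There are
functions $\bar F_h$, universal for $h\ge1$ and of degree $2-2h$ for
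$h\ge2$, such that
\[
F\simeq\sum_{h\ge0}N^{-2h}\bar F_h,\qquad
G(z_1,\dots,z_n)\simeq\sum_{h\ge0}N^{-2h}\bar G_h(z_1,\dots,z_n),
\]
where $\bar G_h=\frac{d}{dV(z_1)}\cdots\frac{d}{dV(z_n)}\bar F_h$.
Moreover $\bar F_0=F_0$, so all planar resolvents of \cite{aa} are correct
on average. The full series of \cite{aa}, with suitable constants,
describes the average of $Z$ itself: for every $H\ge1$,
\begin{equation}\label{ann}
c_N^{-1}Z\,\exp\Big(-\sum_{h\le H}N^{2-2h}F_h\Big)\simeq1+O(N^{-2H}).
\end{equation}
\end{itemize}

The planar statement for $n=2$ can be read off from \cite[eq.~(3.5)]{bde},
whose oscillating term is a derivative of a periodic function. The next
result shows that the agreement stops at genus zero.

The matrix $C=\partial\eps/\partial\mu$ is positive definite and depends
only on the endpoints. Put
\begin{equation}\label{theta}
\theta(u)=\sum_{k\in\mathbb Z^g}e^{-2\pi^2k\cdot Ck+2\pi ik\cdot u},\qquad
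m=\int_{[0,1]^g}\log\theta(u)\,du .
\end{equation}
The support has $s$ gaps, counting the one through infinity. Fix $i$, and
let $J_1,\dots,J_g$ be the gaps which do not end at $x_i$. Define
\[
\chi_i(z)=\frac1{\sqrt{\sigma(z)}}\Big(\frac1{z-x_i}+q_0(z)\Big),\qquad
\omega_j=\frac{q_j(z)\,dz}{\sqrt{\sigma(z)}},
\]
where the polynomials $q_0,\dots,q_g$ of degree at most $s-2$ are fixed by
$\int_{J_l}\chi_i\,dz=0$ and $2\int_{J_l}\omega_j=\delta_{jl}$. Let
\[
I_i=2\sum_{j=1}^g\int_{J_j}
\Big(\int^\lambda\chi_i\,dz\Big)^2|\omega_j(\lambda)|\;>\;0,
\]
where the inner integral starts at an endpoint of $J_j$.

\begin{itemize}
\item[~]{\bf Theorem 2:} Let $V$ be regular with $s\ge2$ cuts. Then
$\bar F_1=F_1+m$ with $m<0$, and
\begin{equation}\label{G1}
\bar G_1(z)=G_1(z)+\sum_{i=1}^{2s}\frac{\sigma'(x_i)\,I_i}{16\,M_i}\,\chi_i(z).
\end{equation}
In particular $\bar G_1-G_1$ has a nonzero $(z-x_i)^{-3/2}$ singularity at
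every endpoint.
\end{itemize}

For two cuts the averaged expansion can be found to all orders without
solving (\ref{loop}), and without theta functions. Let
$\cS(p)=p''/p-\frac32(p'/p)^2$ be the Schwarzian derivative of
$\int p\,dz$. Consider a formal series
\[
p=\tfrac12M\sqrt\sigma+\sum_{h\ge1}N^{-2h}p_h .
\]
For $h\ge1$ we require that $\sqrt\sigma\,p_h$ is rational and bounded at
infinity, with poles only at the $x_i$, and that $p_h\,dz$ has zero period
around the gap $[x_3,x_2]$. We impose the condition
\begin{equation}\label{schw}
p^2-\frac1{2N^2}\,\cS(p)\quad\mbox{is regular at }x_1,\dots,x_4 .
\end{equation}
At each order (\ref{schw}) fixes the principal parts of $\sqrt\sigma\,p_h$,
and the period fixes the constant. So $p$ exists and is unique, and the
$\sqrt\sigma\,p_h$ have real coefficients. With $\Gamma_j$ a positive
contour close around $U_j$, put
\[
\nu(\mu)=-\oint_{\Gamma_1}\frac{p\,dz}{2\pi i}=\sum_{h\ge0}N^{-2h}\nu_h(\mu),
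\qquad \nu_0=\eps .
\]

\begin{itemize}
\item[~]{\bf Theorem 3:} Let $V$ be regular with two cuts. As a polynomial
in $e^{N\mu}$, $Z$ has simple zeros $-e^{Nb_l}$, $b_0<\dots<b_{N-1}$. For
every $H$, uniformly for $b_l$ in a fixed small neighbourhood of $0$,
\begin{equation}\label{bs}
N\sum_{h\le H}N^{-2h}\nu_h(b_l)=l+\tfrac12+O(N^{-2H-1}).
\end{equation}
The averaged free energy satisfies, as a formal series,
\begin{equation}\label{somm}
\partial_\mu\sum_{h\ge0}N^{-2h}\bar F_h=
\frac{\pi\partial_\mu/N}{\sin(\pi\partial_\mu/N)}\;\nu .
\end{equation}
For $h\ge2$, $\bar F_h$ is the only universal function of degree $2-2h$
with the $\mu$-derivative given by (\ref{somm}).
\end{itemize}

As an example we give genus one for two cuts. Write $x_{ij}=x_i-x_j$ and
$k^2=x_{14}x_{23}/(x_{13}x_{24})$, and let $K,K'$ be the complete elliptic
integrals of the first kind. Up to constants,
\begin{align}
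F_1&=-\frac1{24}\sum_i\log|M_i|-\frac16\sum_{i<j}\log x_{ij}
+\frac14\log(x_{13}x_{24})-\frac12\log K,\label{F1}\\
\bar F_1&=-\frac1{24}\sum_i\log|M_i|-\frac1{12}\sum_{i<j}\log x_{ij}
+\frac{\pi K'}{12K}.\label{F1bar}
\end{align}
The first formula is \cite[eq.~(6.12)]{ak}. The average removes the
logarithm of the period and leaves a ratio of periods.

The proofs are given in the next section.

\section{Proofs}

{\bf Fixed filling numbers.} For $\bn=(n_1,\dots,n_s)$ let $Z_\bn$ be the
integral (\ref{Z}) at $\mu=0$, with $n_j$ eigenvalues in $U_j$ and with
$\prod n_j!$ in place of $N!$. For the moment $\eps=\bn/N$ has $s$
components, whose sum $t$ need only be close to $1$.

We use Theorems 1.3 and 1.4 of \cite{bg} and the discussion following them,
with $N,V$ replaced by $tN,V/t$. Uniformly for $\eps$ near the filling
fractions of $V$,
\begin{gather}
\log Z_\bn\sim-\frac s{12}\log N+\sum_{h\ge0}N^{2-2h}\cF_h(\eps)
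+\sum_{r\ge-1}N^{-r}d_r(\eps),\label{in1}\\
\Big\langle\prod_{a=1}^n\tr\frac1{z_a-\phi}\Big\rangle_{\bn,\,conn}
\sim\sum_{h\ge0}N^{2-2h-n}\frac{d^n\cF_h}{dV(z_1)\cdots dV(z_n)} .\label{in2}
\end{gather}
These theorems allow complex perturbations of $V$ of order $1/N$. Hence,
off $U$, the logarithm of
$\Pi^\pm_\bn(z)=\langle\det(z-\phi)^{\pm1}\rangle_\bn$ is asymptotic to the
formal sum of cumulants obtained from (\ref{in2}).

The $\cF_h$ are the free energies of topological recursion at fixed filling
fractions \cite{ce,eo}. For $h\ge2$ they are universal of degree $2-2h$.
The function $\cF_1+\frac1{24}\sum\log|M_i|$ and the second derivatives of
$\cF_0$ in $\eps$ and $V$ depend only on the endpoints. Each further
derivative lowers the degree by one. The $d_r$ are integration constants.
They are smooth, independent of $V$ and homogeneous of degree $-r$ in
$\eps$, and $d_{-1}=t\log2\pi$. The others must be determined first.

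{\bf Lemma:} $d_0$ is constant, and $d_r=0$ for $r\ge1$.

{\it Proof.} Expand $1/\det(z-\phi)$ in partial fractions. Up to a function
holomorphic near $U_j$, this gives
\[
Z_{\bn+e_j}\Pi^-_{\bn+e_j}(z)=Z_\bn\int_{U_j}
\frac{\Pi^+_\bn(\lambda)e^{-NV(\lambda)}}{z-\lambda}\,d\lambda .
\]
So for any polynomial $q$ the integral
$\oint_{\Gamma_j}q\,Z_{\bn+e_j}\Pi^-_{\bn+e_j}Z_{\bn'}\Pi^+_{\bn'}\,dz$ is
symmetric in $\bn$ and $\bn'$. Taking $\bn'=\bn+e_l$,
\begin{equation}\label{ratio}
\frac{Z_{\bn+e_j+e_l}Z_\bn}{Z_{\bn+e_j}Z_{\bn+e_l}}
=\frac{\oint_{\Gamma_j}q\,\Pi^-_{\bn+e_j}\Pi^+_{\bn+e_l}\,dz}
{\oint_{\Gamma_j}q\,\Pi^-_{\bn+e_j+e_l}\Pi^+_{\bn}\,dz}.
\end{equation}
In each product $\Pi^-\Pi^+$ the terms of order $N$ in the exponent cancel.
The product is therefore a series in $1/N$ whose $r$th coefficient is
universal of degree $-r$.

The leading coefficient contains the exponential of the planar variance of
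$\tr\log(z-\phi)$, so it grows like $|z-x_i|^{-1/2}$ at the endpoints. It is
thus not holomorphic inside $\Gamma_j$, and we can choose $q$ so that the
denominator of (\ref{ratio}) has a nonzero limit.

Now insert (\ref{in1}) in the logarithm of (\ref{ratio}). Let $r\ge0$ and
suppose that $d_{-1},\dots,d_{r-1}$ are affine. The coefficient of
$N^{-r-2}$ shows that $\partial_j\partial_ld_r(\eps)$ is universal of degree
$-r-2$. But any finite set of moments can be varied freely at fixed
endpoints and fixed $\eps$. To do so, add to $M$ a polynomial which is
orthogonal to $\sqrt{|\sigma|}$ on every cut, and take for $V'$ the
polynomial part of $M\sqrt\sigma$. Hence $\partial_j\partial_ld_r=0$. An
affine function homogeneous of degree $-r$ is constant if $r=0$ and zero if
$r\ge1$. \hfill$\Box$

{\bf Proof of Theorem 1.} From now on $\sum n_j=N$ and
$\eps\in\mathbb R^g$. We have $Z=\sum_\bn Z_\bn e^{N\mu\cdot\bn}$. The
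maximum $F_0$ of $\cF_0+\mu\cdot\eps$ is attained at $\eps(\mu)$, and
$C=-(\cF_0'')^{-1}$. As in the proof of \cite[Theorem 1.5]{bg}, the terms
with $|\bn-N\eps(\mu)|>\log N$ have relative size $O(N^{-\infty})$. Taylor
expansion of the others gives, uniformly in $\mu$,
\begin{equation}\label{sum}
Z\sim c_Ne^{N^2F_0+\cF_1}\sum_{v\in\mathbb Z^g-N\eps}
\exp\Big(-\tfrac12v\cdot C^{-1}v+\sum_{r\ge1}N^{-r}A_r(v)\Big).
\end{equation}
Here $A_r(v)=\sum_{2h-2+j=r}\frac1{j!}(v\cdot\partial_\eps)^j\cF_h$ is
universal of degree $-r$, and $A_r(-v)=(-1)^rA_r(v)$.

Replace the sum in (\ref{sum}) by an integral over $\mathbb R^g$, evaluated
term by term. By parity the result has the form
$c_N\exp\sum_hN^{2-2h}F_h$, with $F_h$ universal for $h\ge1$. This series
solves (\ref{loop}), because (\ref{loop}) is a linear differential equation
for $e^{N^2F}$ which the fixed filling series satisfies for every $\eps$.
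So it is the series of \cite{aa}. (The Fourier relation between the two
formal solutions is well known; see \cite{abk,ey}.)

Let $\Theta(u)$ be the sum over $\mathbb Z^g-u$ divided by the integral.
Then
\begin{equation}\label{Th}
Z\sim c_N\exp\Big(\sum_hN^{2-2h}F_h\Big)\,\Theta(N\eps),\qquad
\int_{[0,1]^g}\Theta(u)\,du=1 .
\end{equation}
By Poisson summation the leading term of $\Theta$ is $\theta$, and it is
positive. Hence $\log\Theta=\sum_{r\ge0}N^{-r}T_r(u)$, with
$T_0=\log\theta$. The $T_r$ are smooth, periodic and universal of degree
$-r$, and $T_r(-u)=(-1)^rT_r(u)$. So the odd ones have mean zero. We define
\begin{equation}\label{Fbar}
\bar F_0=F_0,\qquad \bar F_h=F_h+\int_{[0,1]^g}T_{2h-2}(u)\,du\quad(h\ge1).
\end{equation}

For any smooth $T(u;\mu)$ which is periodic in $u$, and any power $a$,
\begin{equation}\label{avg}
N^aT(N\eps;\mu)\simeq N^a\int_{[0,1]^g}T(u;\mu)\,du .
\end{equation}
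To see this, expand $T$ in a Fourier series. In case (a) integrate by
parts, using that $\mu\mapsto\eps$ is a diffeomorphism. In case (b) apply
Poisson summation in $N$. The $k$th mode, $k\neq0$, then gains any power of
$(L\,{\rm dist}(k\cdot\eps,\mathbb Z))^{-1}$, and the Fourier coefficients
decay faster than any power of $|k|$. This proves (\ref{ann}) and the
statement about $F$.

For the resolvents, add sources $-\sum_at_a/(z_a-\lambda)$ to $V$, taking
real and imaginary parts if $z_a$ is complex. By (\ref{in2}), the
$t$-derivatives of $\log Z_\bn$ at $t=0$ agree with those of the series
$\sum N^{2-2h}\cF_h$ to all orders. Each derivative costs at most a fixed
power of $N$. We may therefore replace $\log Z_\bn$ by a sufficiently long
truncation of this series, which is smooth in $(\eps,t)$.

For the truncated sum, (\ref{Th}) is uniform in $t$ and can be
differentiated. A $t$-derivative of $T_r(N\eps(t);t)$ equals the derivative
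at fixed $u$, plus terms which contain a $u$-derivative. The latter have
mean zero and are removed by (\ref{avg}). So averaging commutes with
$d/dV$. \hfill$\Box$

{\bf Proof of Theorem 2.} Formula (\ref{Fbar}) gives $\bar F_1=F_1+m$.
Since $\theta$ is not constant and has mean one, $m<0$ by Jensen's
inequality. By \cite[eq.~(5.15)]{ak}, $dx_i/dV(z)=\chi_i(z)/M_i$. (The gap
integrals of $dx_i/dV$ vanish because those of $G_0(z,z')$ do.) It remains
to prove
\begin{equation}\label{dm}
\partial m/\partial x_i=\sigma'(x_i)I_i/16 .
\end{equation}

On the Riemann surface of $\sqrt\sigma$, the differential
$\partial_{\mu_b}G_0\,dz$ is holomorphic. Its period around the $a$th cut is
$2\pi iC_{ab}$. By the equilibrium condition, its period from the $a$th cut
to the last one and back on the other sheet is $\delta_{ab}$. Thus
$\tau=2\pi iC$ is a period matrix, whose $A$-cycles generate the same lattice
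as the real ovals over the gaps. A change of basis in this lattice does not
affect $m$. We may therefore take as $A$-cycles the ovals $X_1,\dots,X_g$
over $J_1,\dots,J_g$. The normalized differentials are then
$\omega=(\omega_1,\dots,\omega_g)$.

Let $\zeta^2=z-x_i$ and $\omega=(v+O(\zeta^2))d\zeta$. Rauch's formula
\cite{rauch} reads $\partial\tau_{ab}/\partial x_i=\pi i\,v_av_b$. Together
with (\ref{theta}) it gives
$\partial\theta/\partial x_i=\frac14(v\cdot\nabla)^2\theta$. Integrating by
parts on the torus,
\begin{equation}\label{dm2}
\frac{\partial m}{\partial x_i}=\frac14\int(v\cdot\nabla\log\theta)^2\,du .
\end{equation}

We evaluate this in the divisor coordinates of finite-gap theory
\cite{dub}. For real $u$ consider $\vartheta(y)=\theta(u+\int_{x_i}^y\omega)$.
It is nonzero at $y=x_i$. By Riemann's theorem it has $g$ zeros $y_j$, and
$\sum_j\int^{y_j}\omega=-u+{\rm const}$.

For $y\in X_j$ the argument of $\theta$ can be written as
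$w+\frac12\tau e_j$ with $w$ real. The function
$e^{\pi iw_j}\theta(w+\frac12\tau e_j)$ is real, and it changes sign when $y$
goes once around $X_j$. So there is exactly one zero $y_j$ on each $X_j$. The
map $u\mapsto(y_j)$ is a continuous injection between tori of equal
dimension, hence a homeomorphism. If $\lambda_j$ is the projection of $y_j$,
then
\[
du=|\det\omega_a(y_j)|\;\propto\;\prod_{j<l}|\lambda_j-\lambda_l|
\prod_j\frac{d\lambda_j}{\sqrt{|\sigma(\lambda_j)|}} .
\]
This measure is invariant under a change of sheet of any single $y_j$. The
determinant has constant sign, so integrating out the other points shows
that $y_j$ has law $|\omega_j|$ on $X_j$.

Let $d\Phi=-\frac12\sqrt{\sigma'(x_i)}\,\chi_i\,dz$. Then $\Phi$ has zero
$A$-periods and a single pole, $1/\zeta$, at $x_i$. Apply the residue
theorem to $\Phi\,d\log\vartheta$ on the surface cut along the $A$- and
$B$-cycles. The boundary terms are locally independent of $u$, so
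\[
v\cdot\nabla\log\theta(u)=-\sum_j\Phi(y_j)+{\rm const}.
\]
On each $X_j$ choose the primitive $\Phi$ which vanishes at an endpoint of
$J_j$. It is single valued on $X_j$ and odd under the change of sheet. Both
$v\cdot\nabla\log\theta$ and $\sum\Phi(y_j)$ then have mean zero, so the
constant is zero. For the same reason the cross terms in (\ref{dm2})
vanish. What remains is $\frac14\sum_j\int_{X_j}\Phi^2|\omega_j|$, which is
(\ref{dm}). \hfill$\Box$

For two cuts $C=K'/(2\pi K)$. With $q=e^{-\pi K'/K}$, the product formula
for $\theta$ gives $m=\sum_{n\ge1}\log(1-q^{2n})$. The identity
$\prod(1-q^{2n})^6=2kk'K^3/(\pi^3q^{1/2})$, where $k'^2=1-k^2$, then turns
(\ref{F1}) into (\ref{F1bar}).

{\bf Proof of Theorem 3.} Let $H_j$ be the $N\times N$ Hankel matrix of the
weight $e^{-NV}$ on $U_j$. Both matrices are positive definite, so
\begin{equation}\label{prod}
Z=\det(H_2+e^{N\mu}H_1)=\det H_2\,\prod_{l=0}^{N-1}\big(1+e^{N(\mu-b_l)}\big)
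\end{equation}
with real $b_0\le\dots\le b_{N-1}$. By compactness it suffices to prove
(\ref{bs}) along sequences $(N,l)$ for which $b_l$ converges to some $\mu$
near $0$. Write $p_0=\frac12M\sqrt\sigma$. We take the $U_j$ and $\Gamma_j$
so close to the cuts that $M$ has no zero on or inside
$\Gamma=\Gamma_1\cup\Gamma_2$.

{\it Step 1: the polynomial attached to a zero.} Put $w=w_je^{-NV}$ on $U_j$,
with $w_1=-e^{Nb_l}$ and $w_2=1$. By (\ref{prod}) there is a real polynomial
$P\ne0$ of degree less than $N$ with $\int P\lambda^jw=0$ for $j<N$.

For any $a$ between $U_2$ and $U_1$ the weight $(a-\lambda)w$ is positive,
and $P$ is its orthogonal polynomial of degree $N-1$. So $P$ is unique up to
a factor, and the $b_l$ are distinct. Also $P(a)\ne0$, since otherwise
$\int P^2w/(a-\lambda)$ would be both zero and positive. Thus $P$ has $N-1$
simple zeros $\zeta$, all in $U$.

Exactly $l$ of them lie in $U_1$. Indeed, the form $q\mapsto\int q^2w$ on
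polynomials of degree less than $N$ has $l$ negative squares, by
(\ref{prod}). It is diagonal in the basis formed by $P$ and the
$P/(\lambda-\zeta)$. Moreover
\[
(a-\zeta)\int\frac{P^2w}{(\lambda-\zeta)^2}
=\int\frac{(a-\lambda)P^2w}{(\lambda-\zeta)^2}>0 ,
\]
so the negative squares correspond to the zeros $\zeta>a$.

Fix $a$ and normalize $P$ so that $d\varrho=(a-\lambda)P^2w\,d\lambda$ is a
probability measure. Put
\[
\psi_1=Pe^{-NV/2},\qquad
\psi_2=e^{NV/2}\int\frac{Pw\,d\lambda}{z-\lambda},\qquad R=\psi_1\psi_2 .
\]
Orthogonality gives
\[
R(z)=\int\frac{d\varrho(\lambda)}{(a-\lambda)(z-\lambda)},\qquad
\int\frac{d\varrho(\lambda)}{a-\lambda}=0 .
\]
The probability measures on $U$ which satisfy the second condition form a
compact convex set. For each of them $R\sim-z^{-2}$ at infinity, and $R$ has
no zero off $U$. Between $U_2$ and $U_1$ this holds because the integrand is
positive. Elsewhere it follows from $(z-a)R=-\int d\varrho/(z-\lambda)$.
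Hence $R^{\pm1}$ and $R'/R$ are bounded on compact sets off $U$, uniformly
in $N$. The winding number of $R$ on $\Gamma_j$ is $-1$, as one sees by
deforming $\varrho$ to a measure with two atoms.

Let $f=\psi_2/\psi_1$ and
\[
\tilde p=\frac{f'}{2Nf}=\frac{V'}2-\frac{P'}{NP}+\frac{R'}{2NR}.
\]
This function is holomorphic off $U$, and we have shown that
\begin{equation}\label{per}
\tilde p=\frac{V'}2-\frac1z+O(z^{-2}),\qquad
-\oint_{\Gamma_1}\frac{\tilde p\,dz}{2\pi i}=\frac{l+\frac12}N .
\end{equation}

Near $U_j$ let
$\varphi(z)=\re V_\mu(z)-2\int\log|z-\lambda|\rho(\lambda)d\lambda-\ell$,
where the constant $\ell$ makes $\varphi$ vanish on the cuts. We use the
$N$th root asymptotics of orthogonal polynomials with varying weights
\cite[Chs.~III, VII]{st}. They state that the zeros of $P$ have limit
distribution $\rho$, and that, locally uniformly near $U_j$,
\begin{equation}\label{root}
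|w_j\psi_1^2|\le e^{-N\varphi+o(N)},\qquad\mbox{with equality off }U .
\end{equation}
In particular $\tilde p\to p_0$ off $U$.

{\it Step 2: the closed equation at finite $N$.} If $U_j=[\alpha,\beta]$,
then $\psi_2-w_j\psi_1\log\frac{z-\alpha}{z-\beta}$ is holomorphic near
$U_j$. So the Wronskians
\[
W=\psi_1\psi_2'-\psi_1'\psi_2,\qquad W_1=\psi_1'\psi_2''-\psi_1''\psi_2'
\]
are meromorphic inside $\Gamma_j$, with poles only at $\alpha$ and $\beta$.
Their principal parts are exponentially small, by (\ref{root}) and because
$\varphi>0$ at these points.

On $\Gamma_j$ we have $W_1=O(N^3)$ and $W=2N\tilde pR$. Thus
$|W|\asymp N$ there, and $W$ has winding number $1-1=0$. It follows that the
holomorphic part of $W$ has no zero inside $\Gamma_j$, and has modulus
$\asymp N$ there.

The function $y=\psi_2/\sqrt W=f/\sqrt{f'}$ satisfies $y''=Qy$, where
\[
Q=-\frac{W_1}W+\frac34\Big(\frac{W'}W\Big)^2-\frac{W''}{2W}.
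\]
Since $y'/y=N\tilde p-\tilde p'/(2\tilde p)$, we also have
\begin{equation}\label{Q}
Q=N^2\tilde p^2-\tfrac12\cS(\tilde p).
\end{equation}
By the first expression, $Q$ differs from a function holomorphic inside
$\Gamma$ by an exponentially small amount, uniformly away from the endpoints
of $U$. This is the finite $N$ form of (\ref{schw}).

{\it Step 3: comparison with the formal solution.} Let $\hat p$ and
$\hat\nu$ be the series $p$ and $\nu$ truncated after order $N^{-2H}$. We
evaluate them at the depth $\mu'$ for which $N\hat\nu(\mu')=l+\frac12$. Such
a $\mu'$ exists and tends to $\mu$, by (\ref{per}) and because
$\partial_\mu\eps>0$.

The difference $\delta=\tilde p-\hat p$ is holomorphic off $U$ and tends to
zero there. It is $O(z^{-2})$ at infinity and has zero period on $\Gamma_1$.
Subtracting (\ref{schw}) from (\ref{Q}) gives $M\sqrt\sigma\,\delta=A+E$ on
$\Gamma$, where $A$ is holomorphic inside $\Gamma$ and
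\[
E=-\delta^2-2(\hat p-p_0)\delta+\frac{\cS(\tilde p)-\cS(\hat p)}{2N^2}
+O(N^{-2H-2}).
\]
So $\sqrt\sigma\,\delta$ is a constant plus the exterior Cauchy projection of
$E/M$. The constant is fixed by the vanishing period, since
$\oint_{\Gamma_1}dz/\sqrt\sigma\ne0$. The projection is bounded on
$L^2(\Gamma)$. Therefore
\[
\|\delta\|_{L^2(\Gamma)}\le o(1)\|\delta\|_{L^2(\Gamma)}
+O(N^{-2})\|\delta\|_{C^2(\Gamma)}+O(N^{-2H-2}).
\]
The contour can be taken arbitrarily close to $U$. So a locally uniform
bound $\delta=O(N^{-r})$ off $U$ improves to
$\delta=O(N^{-r-2}+N^{-2H-2})$. Starting from $r=0$, we obtain
\begin{equation}\label{delta}
\tilde p-\hat p=O(N^{-2H-2})\quad\mbox{locally uniformly off }U .
\end{equation}
Apply the maximum principle to the holomorphic parts of $Q$ and of
$N^2\hat p^2-\frac12\cS(\hat p)$. It shows that
\begin{equation}\label{QQ}
Q=N^2\hat p^2-\tfrac12\cS(\hat p)+O(N^{-2H})
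\end{equation}
also on a small disc around an interior point $\lambda_j$ of each cut. Here
$\hat p$ is continued through the cut from above.

{\it Step 4: crossing the cuts.} Let $z_j$ be a point of this disc directly
above $\lambda_j$. Since $p_0(\lambda_j+i0)=i\pi\rho(\lambda_j)$, we may
assume that $\varphi(z_j)<0$ and that ${\rm Im}\,p_0>0$ on the disc.
Continue $y$ vertically from $z_j$ down to $\bar z_j$, and put
\[
e=\frac{y'}y-N\hat p+\frac{\hat p'}{2\hat p}.
\]
At $z_j$ we have $e=O(N^{-2H-1})$, by (\ref{delta}). By (\ref{QQ}),
\[
e'=-(2N\hat p-\hat p'/\hat p)\,e-e^2+O(N^{-2H}).
\]
In the downward direction the linear term damps $e$ at a rate $\asymp N$.
Hence $e=O(N^{-2H-1})$ on the whole segment. The continued function
satisfies $\hat p(\bar z)=-\overline{\hat p(z)}$, so integration gives
\[
\log\Big|\frac{y(z_j)}{y(\bar z_j)}\Big|
=2N\,\re\int_{\lambda_j}^{z_j}\hat p\,dz+O(N^{-2H-1}).
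\]

We compute the left side in a second way. We have $|W(\bar z_j)|=|W(z_j)|$.
The continuation of $\psi_2$ below the cut is $\psi_2-2\pi iw_j\psi_1$. So
the left side equals $\log|f/(f+2\pi iw_j)|$ at $z_j$. By (\ref{root}),
$|f/w_j|=|R|/|w_j\psi_1^2|$ is exponentially small there. Therefore
\[
\log|f(z_j)|=\log(2\pi|w_j|)+2N\,\re\int_{\lambda_j}^{z_j}\hat p\,dz
+O(N^{-2H-1}).
\]
Subtract these equations for $j=1,2$, and use
$\log|f(z_1)/f(z_2)|=2N\re\int_{z_2}^{z_1}\tilde p\,dz$ together with
(\ref{delta}). With a path in the upper half plane, the result is
\[
b_l=\frac1N\log\Big|\frac{w_1}{w_2}\Big|
=2\,\re\int_{\lambda_2}^{\lambda_1}\hat p\,dz+O(N^{-2H-2}).
\]
Here $p_0$ contributes $\mu'$, by the equilibrium condition. Each $p_h$ with
$h\ge1$ contributes its period around the gap, which is zero. So
$b_l=\mu'+O(N^{-2H-2})$, and (\ref{bs}) follows.

{\it Step 5: the average.} Let $\cN(\mu)$ be the number of $b_l\le\mu$. By
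(\ref{prod}),
\begin{equation}\label{fermi}
N\partial_\mu F=\sum_l\frac1{1+e^{N(b_l-\mu)}}
=\int_{-\infty}^\infty\frac{\cN(\mu+t/N)}{4\cosh^2(t/2)}\,dt .
\end{equation}
The left side is the mean number of eigenvalues in $U_1$. Hence
$\cN/N\to\eps$, and for large $N$ every fixed subinterval of our
neighbourhood contains some $b_l$. By (\ref{bs}) it follows that, on a
smaller neighbourhood,
\[
\cN=\lfloor N\hat\nu+\tfrac12\rfloor
\]
outside a set of measure $O(N^{-2H-1})$, on which the error is at most one.

The function $\lfloor x+\frac12\rfloor-x$ is periodic with mean zero, and
$\partial_\mu\hat\nu>0$. So its value at $x=N\hat\nu$ integrates to
$O(N^{-\infty})$ against any smooth $\eta(\mu)$. Thus $\cN$ has the
expansion $N\nu$ in the sense of (a). Insert this in (\ref{fermi}), whose
kernel decays exponentially, and use
\[
\int_{-\infty}^\infty\frac{e^{at}\,dt}{4\cosh^2(t/2)}=\frac{\pi a}{\sin\pi a}.
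\]
Comparison with Theorem 1 gives (\ref{somm}).

It remains to prove uniqueness. We have
$\partial_\mu(M\sqrt\sigma)=\kappa/\sqrt\sigma$, where $\kappa\ne0$ depends
only on the endpoints. It follows that
\[
\partial_\mu x_i=-\frac{2\kappa}{M_i\sigma'(x_i)},\qquad
\partial_\mu M_i^{(l)}=(l+\tfrac12)\,M_i^{(l+1)}\partial_\mu x_i+\dots,
\]
where the omitted terms contain only moments of order at most $l$. Let
$\Psi$ be universal with $\partial_\mu\Psi=0$. Varying the $M_i^{(l+1)}$
shows that $\Psi$ cannot depend on its moments of highest order $l$. By
descending induction it depends on no moment. If its degree is
$2-2h\ne0$, it is zero. \hfill$\Box$

\section{Comments}

The averaged resolvents do not solve (\ref{loop}), because the average of
$G(z)^2$ is not the square of the average. The oscillation of $G(z)$ has
size $1/N$, so its mean square is as large as the term $G(z,z)/N^2$. Theorem
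2 measures its effect.

The two routes to genus one are independent, and they agree. Solving
(\ref{schw}) for $p_1$, one finds that $\nu_1$ is the $\mu$-derivative of the
first two terms of (\ref{F1bar}). The third term is $\frac{\pi^2}6C$, the
first correction from the operator in (\ref{somm}).

Several ingredients of Theorem 3 are familiar. The summands in
(\ref{fermi}) are the eigenvalues of the Christoffel--Darboux kernel
restricted to one well, as in the Bernoulli decomposition of \cite{hkpv}, so
(\ref{bs}) also determines this spectrum near the Fermi level. Step 5 is the
Sommerfeld expansion. WKB analysis of the differential equation for
orthogonal polynomials with two cuts was used in \cite{bi}.

The series $\nu$ is a quantum period of the kind which defines the
Nekrasov--Shatashvili free energy \cite{ns,acdkv}. A link between such
periods and the zeros of Painlev\'e tau functions is known \cite{mas,bgg}.
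Theorem 3 establishes a link of this type for every regular two-cut
polynomial potential, and shows that it governs the averaged correlators of
the positive ensemble.

For three or more cuts the function $R$ of Step 1 can vanish in the other
gaps, and (\ref{Q}) then has further poles. In that case (\ref{Fbar}) still
gives every $\bar F_h$ as an integral over a torus, but we do not know a
closed equation replacing (\ref{schw}).

\end{document}
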